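\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{When Is One Periodic Delay Worse Than Another for Homogeneous Positive Systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual bounds on the decay rate of a delayed positive system deteriorate as the delay grows. We ask whether the true decay rate does the same. For continuous periodic delays, we determine all pairs $\sigma,\tau$ such that every stable homogeneous cooperative system of degree one, in every dimension, decays at least as fast under $\sigma$ as under $\tau$. Up to a time shift, either a first-in first-out delay lies between $\sigma$ and $\tau$, or $\tau$ equals $\sigma$ plus a whole number of periods. It follows that the decay rates of these systems determine a periodic delay up to a shift. We also give an exact formula for the worst-case ratio of the two rates. For continuously differentiable periodic delays, linear systems come arbitrarily close to this ratio, whereas for piecewise linear delays they need not. In particular, adding a small constant to a sinusoidal delay of large enough amplitude can accelerate a positive linear system by an arbitrarily large factor. In discrete time, the worst-case ratio for two periodic delays is computable in polynomial time.
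\end{abstract}

\section{Introduction}

Stability of a positive linear system is unaffected by bounded delays~\cite{Haddad,Liu}. Mason and Verwoerd~\cite{Mason} extended this property to homogeneous cooperative systems with constant delays. Feyzmahdavian, Charalambous and Johansson~\cite{FCJ} treated time-varying delays and gave a guaranteed decay rate, which decreases with the delay bound $\tau_{\max}$. Later work covers unbounded delays and other degrees of homogeneity~\cite{FCJ2}, as well as input-output performance~\cite{Briat}.

These results describe a delay through upper bounds. They do not say which of two given delays is better. One might expect that a delay which is shorter at every instant gives faster decay. Delays can accelerate general linear systems~\cite{Moradian}, but there the delayed term acts as negative feedback. In a positive system the delayed term only adds to the state, and older states tend to be larger.

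The closest results that we know of concern asynchronous iterations. Bertsekas and Tsitsiklis~\cite{BT} and Elsner and Neumann~\cite{Elsner} use monotonically converging iterates to give sufficient conditions for one schedule to be at least as fast as another. This reasoning needs the solution to decrease in time, which can fail when $t-\tau(t)$ is not monotone. Such fast-varying delays are expressly allowed in~\cite{FCJ}. Separately, M\"uller, Otto and Radons~\cite{Muller} have shown that the dynamics of the circle map $t\mapsto t-\tau(t)$ shape the Lyapunov spectrum of a delay system. We are not aware of a necessary and sufficient condition for comparing two delays in the systems of~\cite{FCJ}.

This paper gives such a condition for periodic delays, with no relation assumed between the two periods. The comparison is made over all stable systems of~\cite{FCJ}, in all dimensions. The contributions are as follows.
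\begin{itemize}
\item[\textbf{1)}] We express the worst-case ratio of the decay rates under two continuous periodic delays in terms of the delays alone.
\item[\textbf{2)}] We classify the pairs for which one delay is never slower than the other. There are exactly two families, and a pointwise inequality between the delays is not sufficient.
\item[\textbf{3)}] We show that linear systems give the same ratio and the same classification if the delays are continuously differentiable, and that this fails for Lipschitz delays.
\item[\textbf{4)}] For discrete-time systems, we reduce the worst-case ratio to a cycle problem in a finite graph.
\end{itemize}

Section~\ref{sec:pre} fixes notation. Sections~\ref{sec:ct} and~\ref{sec:dt} treat continuous and discrete time, Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} concludes. The theorems are proved in the Appendix.

\section{Notation and Preliminaries}\label{sec:pre}

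Vector inequalities, the positive part $x^+$ and the maximum $x\vee y$ are understood componentwise, and $\|\cdot\|$ is the maximum norm. A map $f$ is \emph{homogeneous} (of degree one) if $f(\lambda x)=\lambda f(x)$ for $\lambda>0$. It is \emph{order-preserving} if $0\le x\le y$ implies $f(x)\le f(y)$. A vector field is \emph{cooperative} if its Jacobian has nonnegative off-diagonal entries on $\R^n_+\setminus\{0\}$. In that case $0\le x\le y$ and $x_i=y_i$ imply $f_i(x)\le f_i(y)$~\cite[Ch.~3]{Smith}.

In continuous time, a \emph{delay} will always be a continuous periodic function $\tau:\R\to[0,\infty)$. We write $\bar\tau$ for its mean and $P_\tau$ for its least period, with $P_\tau=1$ if $\tau$ is constant. We put $R_\tau(t)=t-\tau(t)$.

\begin{definition}
A delay $\tau$ is \emph{first-in first-out} (FIFO) if $R_\tau$ is nondecreasing. The \emph{FIFO envelope} of a delay $\tau$ is
\[
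\tau^\flat(t)=\min_{r\ge0}\,\{\tau(t-r)+r\}.
\]
\end{definition}

For differentiable delays, FIFO means $\dot\tau\le1$. Since $t-\tau^\flat(t)=\max_{u\le t}R_\tau(u)$, the envelope is the largest FIFO delay below $\tau$. It is the delay seen by a receiver that always uses the freshest sample it has received.

\begin{definition}
A \emph{word} is a finite sequence of letters, each of which is either a number $r>0$, called a \emph{wait}, or the symbol $*$. Given a delay $\tau$, the letter $r$ maps $t$ to $t-r$, and $*$ maps $t$ to $R_\tau(t)$. Let $T^\tau_w(t)$ be the result of applying the letters of $w$ to $t$ from left to right. The \emph{lag} of $w$ is
\[
\ell_\tau(t,w)=t-T^\tau_w(t).
\]
\end{definition}

The lag is nonnegative, continuous and $P_\tau$-periodic in $t$. Under concatenation it satisfies $\ell_\tau(t,ww')=\ell_\tau(t,w)+\ell_\tau(T^\tau_w(t),w')$.

\section{Continuous-Time Case}\label{sec:ct}

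We study the system
\begin{equation}\label{sys}
\dot x(t)=f\bigl(x(t)\bigr)+g\bigl(x(t-\tau(t))\bigr)
\end{equation}
under the hypotheses and the stability condition of~\cite{FCJ}.

\begin{assump}\label{as}
The maps $f,g:\R^n\to\R^n$ are continuous, homogeneous, and continuously differentiable away from the origin. Moreover, $f$ is cooperative, $g$ is order-preserving, and $f(v)+g(v)<0$ for some $v>0$.
\end{assump}

Let $\mathcal H$ be the class of all such systems, with $n$ arbitrary, and let $\mathcal L\subset\mathcal H$ consist of the linear ones. Denote by $x_\tau(t;a)$ the function that equals $v$ for $t\le a$ and solves~\eqref{sys} for $t\ge a$, and put $x_\tau(t)=x_\tau(t;0)$. By~\cite[Theorem~1]{FCJ}, this function stays between $0$ and $v$ and decays exponentially. The \emph{decay rate} is
\begin{equation}\label{rate}
\eta(\tau)=\liminf_{t\to\infty}\,-\frac1t\ln\|x_\tau(t)\|>0 .
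\end{equation}
It is finite because $\dot x_i\ge f_i(e_i)x_i$, where $e_i$ is the $i$th unit vector.

A \emph{supersolution} is a nonnegative, locally Lipschitz function that satisfies~\eqref{sys} almost everywhere with $\ge$ in place of equality. Subsolutions are defined with $\le$. We use the standard comparison principle: a supersolution that dominates a subsolution on the initial interval does so forever (see~\cite[Ch.~5]{Smith}, or the proof of Lemma~\ref{lem:comp} below). By homogeneity, $\eta(\tau)$ is therefore the decay rate of every solution with a strictly positive initial function, and no nonnegative solution decays more slowly.

The function $x_\tau(\cdot\,;a)$ is a supersolution on all of $\R$, so it is nondecreasing in $a$. Together with periodicity, this gives for each $\beta\in(0,\eta(\tau))$ a constant $C$ such that
\begin{equation}\label{unif}
\|x_\tau(t;a)\|\le Ce^{-\beta(t-a)}\qquad\text{for all }t,a.
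\end{equation}
In particular, $\eta(\tau)$ is unchanged by a time shift of $\tau$.

\begin{definition}
We write $\sigma\preceq\tau$ if $\eta(\sigma)\ge\eta(\tau)$ for every system in $\mathcal H$.
\end{definition}

The first theorem measures how badly this relation can fail. Define
\begin{equation}\label{K}
K(\sigma,\tau)=\inf\bigl\{\kappa\ge1:\ \text{for some }t,u,\ \ \ell_\sigma(t,w)\le\kappa\,\ell_\tau(u,w)\ \text{for all words }w\bigr\},
\end{equation}
with $\inf\emptyset=\infty$. By continuity and periodicity, the infimum is attained if it is finite.

\begin{theorem}\label{th:ratio}
For any continuous periodic delays $\sigma$ and $\tau$,
\[
\sup_{\mathcal H}\frac{\eta(\tau)}{\eta(\sigma)}=K(\sigma,\tau).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:1}.
\end{IEEEproof}

Although~\eqref{K} involves infinitely many words, the equation $K(\sigma,\tau)=1$ can be solved completely. This is our main result.

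\begin{theorem}\label{th:order}
For continuous periodic delays $\sigma$ and $\tau$, the following are equivalent.
\begin{itemize}
\item[(a)] $\sigma\preceq\tau$.
\item[(b)] For some $s\in\R$, at least one of the following holds:
\begin{itemize}
\item[(C1)] $\sigma(t)\le\tau^\flat(t+s)$ for all $t$;
\item[(C2)] there is $c\ge0$ such that $\tau(t+s)=\sigma(t)+c$ and $\sigma(t+c)=\sigma(t)$ for all $t$.
\end{itemize}
\item[(c)] There is $s\in\R$ such that $x_\sigma(t)\le x_{\tau(\cdot+s)}(t)$ for all $t$ and every system in $\mathcal H$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:2}.
\end{IEEEproof}

\begin{remark}
Condition (C1) says that a FIFO delay lies above $\sigma$ and below a shift of $\tau$. Its sufficiency is the continuous-time form of the monotone-iterate argument of~\cite{BT,Elsner}. What is new is that (C1) is also necessary, apart from the resonant family (C2). Note too that, by (c), a universal ordering of asymptotic rates forces an ordering of entire trajectories.
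\end{remark}

\begin{corollary}\label{cor}
Let $\sigma$ and $\tau$ be continuous periodic delays.
\begin{itemize}
\item[(i)] $\eta(\sigma)=\eta(\tau)$ for every system in $\mathcal H$ if and only if $\sigma$ is a time shift of $\tau$.
\item[(ii)] Every delay $\sigma'\le\tau$ satisfies $\sigma'\preceq\tau$ if and only if $\tau$ is FIFO.
\item[(iii)] If one of the delays is constant, or if $P_\sigma/P_\tau$ is irrational, then $\sigma\preceq\tau$ if and only if $\max\sigma\le\min\tau$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Both (C1) and (C2) imply $\sigma\le\tau(\cdot+s)$. In (i), applying this in both directions gives $\bar\sigma=\bar\tau$, and hence $\sigma=\tau(\cdot+s)$. The converse is shift invariance. In (iii), the same inequality gives $\max\sigma\le\min\tau$, by Kronecker's theorem in the irrational case. The converse follows from $\tau^\flat\ge\min\tau$.

In (ii), a FIFO delay has $\tau^\flat=\tau$, so (C1) applies. If $\tau$ is not FIFO, take $\sigma'=(1-\varepsilon)\tau$ with $\varepsilon>0$ small. Its mean exceeds that of $\tau^\flat$, which excludes (C1). Its oscillation is smaller than that of $\tau$, which excludes (C2).
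\end{IEEEproof}

\begin{remark}
The bound in~\cite{FCJ} treats $\tau$ like the constant delay $\max\tau$. By (iii), no smaller constant delay gives a valid lower bound on the decay rate of all systems, even if the periodic waveform is known exactly.
\end{remark}

The systems constructed for Theorem~\ref{th:ratio} are smoothed max-min systems. We next ask whether this nonlinearity is needed.

\begin{theorem}\label{th:lin}
If the periodic delays $\sigma$ and $\tau$ are continuously differentiable, then
\[
\sup_{\mathcal L}\frac{\eta(\tau)}{\eta(\sigma)}=K(\sigma,\tau).
\]
Hence $\sigma\preceq\tau$ if and only if $\eta(\sigma)\ge\eta(\tau)$ for every system in $\mathcal L$. Both assertions fail for some pair of continuous, piecewise linear periodic delays.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:3}.
\end{IEEEproof}

\begin{remark}
Several ingredients are borrowed. Formula~\eqref{K} is analogous to Thurston's comparison of hyperbolic surfaces through ratios of lengths of curves~\cite{Thurston}. We approximate waits by chains of first-order lags~\cite{MacDonald}, and combine the chains by a min-max function~\cite{Gunawardena}. Step~2 of Appendix~\ref{app:3} adapts a standard argument on proximal actions~\cite[Ch.~VI]{Margulis}.
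\end{remark}

\section{Discrete-Time Case}\label{sec:dt}

The discrete-time systems of~\cite{FCJ} have the form
\begin{equation}\label{dsys}
x(k+1)=f\bigl(x(k)\bigr)+g\bigl(x(k-d(k))\bigr).
\end{equation}

\begin{assump}\label{asd}
The maps $f,g:\R^n\to\R^n$ are continuous, homogeneous and order-preserving, and $f(v)+g(v)<v$ for some $v>0$.
\end{assump}

Delays are now periodic sequences of nonnegative integers, and $\eta(d)\in(0,\infty]$ is defined as in~\eqref{rate}. Words use two letters: $1$ maps $k$ to $k-1$, and $*$ maps $k$ to $k-1-d(k-1)$. We define $K(d,d')$ by~\eqref{K} with integers $t,u$.

Let $\Gamma$ be the directed graph on $(\Z/P_d\Z)\times(\Z/P_{d'}\Z)$ with one outgoing edge per letter at each vertex. The edge applies the letter with delay $d$ in the first coordinate and delay $d'$ in the second, and carries the two corresponding lags. The \emph{ratio} of a cycle is its total $d$-lag divided by its total $d'$-lag. A strongly connected component is \emph{closed} if no edge leaves it.

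\begin{theorem}\label{th:dt}
For periodic delays $d$ and $d'$, the number $K(d,d')$ is the smallest $\kappa$ such that $\eta(d')\le\kappa\,\eta(d)$ for all systems, of any dimension, that satisfy Assumption~\ref{asd}. It equals the minimum, over the closed components of $\Gamma$, of the largest cycle ratio in the component. In particular, it is rational and can be computed in polynomial time from the values of the delays over one period.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:4}.
\end{IEEEproof}

\section{Illustrative Examples}\label{sec:ex}

\subsection{Adding a Constant to a Sinusoidal Delay}

Let $\sigma(t)=\sigma_0+a\sin t$ with $\sigma_0\ge a>0$, and let $\tau=\sigma+c$ with $c>0$. If $a\le1$, then $\tau$ is FIFO and $\sigma\preceq\tau$. The delay $5+\sin t$ used in the examples of~\cite{FCJ} lies exactly at the end of this range.

For $a>1$, put $q_1=2\arccos(1/a)$ and $H=2\sqrt{a^2-1}-q_1$, and let $y\in(0,\pi)$ solve $y+2a\sin(y/2)=H$. We claim that
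\begin{equation}\label{sine}
\sigma\preceq\sigma+c\quad\Longleftrightarrow\quad c\ge H-y\ \text{ or }\ c\in2\pi\Z .
\end{equation}
The second alternative is (C2). For the first, let $\Phi(q)=2a|\sin(q/2)|$. Condition (C1) with $s=-q$ reads $c\ge\max_{r\ge0}\{\Phi(q+r)-r\}$. By periodicity we may take $q\in(q_1-2\pi,q_1]$, where this maximum is $\max\{\Phi(q),H+q\}$. Both terms equal $H-y$ at $q=-y$. To the right of $-y$ the second term is larger. To the left the first is larger, by concavity and $\Phi(q_1-2\pi)=H+q_1$. This proves~\eqref{sine}.

For $a=2$ the threshold is about $0.91$. By Theorem~\ref{th:lin}, some positive linear system therefore decays strictly faster under $5.5+2\sin t$ than under $5+2\sin t$. For $a=10$ the threshold is about $15.2$. Every smaller $c>0$ accelerates some positive linear system, with exactly two exceptions, $c=2\pi$ and $c=4\pi$.

\subsection{The Acceleration Can Be Arbitrarily Large}

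In the same family, let $\sigma_0=a$, $0<c\le\pi$ and $2a\sin(c/4)\ge\pi$. Start from any pair $(t,u)$ and follow the offset $s=T^\tau_w(u)-T^\sigma_w(t)$ as the word $w$ grows. A wait of at most $2\pi$ followed by $*$ can move $s$ to any point of $s-c+[-\Phi(s),\Phi(s)]$. At least one of $\Phi(s)$ and $\Phi(s-c)$ is at least $\pi$, so two such moves suffice to reach $s\equiv\pi\pmod{2\pi}$.

From there, apply $*$ when the $\sigma$-time $t'$ satisfies $2a\sin t'\in(c+2\pi\Z)\cap[2a-2\pi,2a]$. This preserves $s\equiv\pi$. The move has $\sigma$-lag at least $2a-\pi$ and $\tau$-lag at most $3\pi+c$. Repeating it gives
\[
K(\sigma,\sigma+c)\ge\frac{2a-\pi}{4\pi}.
\]
For fixed $c$, this tends to infinity with $a$, and Theorem~\ref{th:lin} applies.

\subsection{A Scalar Discrete-Time System}

The mechanism can be seen in $x(k+1)=\frac12x(k-d(k))$. Let $d$ have period $P\ge3$, with $d(-1)=P-1$, $d(0)=1$, and $d=0$ at the other residues. Then $x(jP)=2^{-j}x(0)$ and $\eta(d)=(\ln2)/P$.

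Now increase $d(-1)$ to $P$, and call the result $d'$. The slowly decaying samples $x(jP)$ are never read again, and the others are halved $P-1$ times per period. Thus $\eta(d')=(P-1)\eta(d)$, although $d'\ge d$.

\section{Conclusions}\label{sec:con}

We have determined when one continuous periodic delay is at least as good as another for all stable homogeneous cooperative systems of degree one, and by what factor the comparison can fail. Arbitrary reductions of a delay are guaranteed not to slow the system exactly when the original delay is FIFO. For continuously differentiable delays, every failure is already visible in a linear system. Our constructions give no bound on the dimension of the systems involved. The comparison in a fixed dimension remains open, as does the case of aperiodic delays.

\appendix

\subsection{Proof of Theorem~\ref{th:ratio}}\label{app:1}

Call $Q\subset\R^2$ \emph{invariant} if $(t,u)\in Q$ implies $(T^\sigma_w(t),T^\tau_w(u))\in Q$ for every word $w$. The first lemma compares two solutions at the pairs of times in such a set.

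\begin{lemma}\label{lem:comp}
Let $Q$ be nonempty and invariant, and suppose that $(t,u)\in Q$ and $t\le a$ imply $u\le b$. Then $x_\sigma(t;a)\le x_\tau(u;b)$ for all $(t,u)\in Q$ and every system in $\mathcal H$.
\end{lemma}
\begin{IEEEproof}
The Jacobians of $f$ and $g$ are constant along rays, so both maps have a global Lipschitz constant $L$. For $x,y\ge0$,
\[
g_i(x)-g_i(y)\le g_i(x\vee y)-g_i(y)\le L\|(x-y)^+\|.
\]
The same holds for $f_i$ when $x_i\ge y_i$. Write $x=x_\sigma(\cdot\,;a)$, $y=x_\tau(\cdot\,;b)$, and
\[
E(T)=\sup\bigl\{\|(x(t)-y(u))^+\|:\ (t,u)\in Q,\ t\le T\bigr\}.
\]
This function is bounded and nondecreasing, and $E(a)=0$.

Fix $i$ and $(t,u)\in Q$ with $t>a$. For $t'\le t$, the pair $(t',t'+u-t)$ and its image under $*$ lie in $Q$. The function $\delta(t')=x_i(t')-y_i(t'+u-t)$ vanishes at $a$. Since $y$ is a supersolution on $\R$, we have $\dot\delta(t')\le2LE(t')$ at almost every $t'\in[a,t]$ where $\delta(t')>0$. Hence $E(T)\le2L\int_a^TE$, and Gronwall's inequality gives $E\equiv0$.
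\end{IEEEproof}

The second lemma turns finitely many words into a system.

\begin{lemma}\label{lem:real}
Let $w_1,\dots,w_J$ be nonempty words, and let $h:\R^J\to\R$ be Lipschitz, homogeneous and order-preserving. Suppose that $\alpha,\beta>0$ satisfy
\begin{equation}\label{gap}
\min_t h\Bigl(\bigl(e^{\alpha\ell_\sigma(t,w_m)}\bigr)_{m}\Bigr)>1>\max_u h\Bigl(\bigl(e^{\beta\ell_\tau(u,w_m)}\bigr)_{m}\Bigr).
\end{equation}
Then some system in $\mathcal H$ has $\eta(\sigma)\le\alpha$ and $\eta(\tau)\ge\beta$. If $h$ is linear, the system can be taken in $\mathcal L$.
\end{lemma}
\begin{IEEEproof}
\emph{Construction.} Let $N>2\max\{\alpha,\beta\}$. Expand $w_m$ into stages $1,\dots,n_m$ by replacing each wait $r$ with $\lceil Nr\rceil$ plain stages and each $*$ with one delayed stage. The state variables are $x_0$ and $x_{m,j}$, $1\le j\le n_m$. With the convention $x_{m,n_m+1}=x_0$, the system under delay $\tau$ is
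\begin{align*}
\dot x_0&=N\bigl(-x_0+h(x_{1,1},\dots,x_{J,1})\bigr),\\
\dot x_{m,j}&=N\bigl(-x_{m,j}+x_{m,j+1}\bigr)&&\text{(plain stage)},\\
\dot x_{m,j}&=N\bigl(-x_{m,j}+x_{m,j+1}\circ R_\tau\bigr)&&\text{(delayed stage)}.
\end{align*}
This has the form~\eqref{sys}, with $g$ linear and nonnegative.

\emph{Super- and subsolutions.} Let $\xi$ be exponentially distributed with mean $1/N$. Put $z_0(t)=e^{-\beta t}$. For $j=n_m,\dots,1$, define $z_{m,j}(t)$ as $\E z_{m,j+1}(t-\xi)$ at a plain stage and as $\E z_{m,j+1}(R_\tau(t-\xi))$ at a delayed stage. These functions solve the stage equations, and every component of $e^{\beta t}z(t)$ lies between $1$ and a constant. Moreover,
\[
e^{\beta t}z_{m,1}(t)=\E\, e^{\beta\ell_\tau(t,\tilde w_m)} .
\]
Here the random word $\tilde w_m$ arises from $w_m$ by replacing each wait $r$ with a sum of $\lceil Nr\rceil$ copies of $\xi$ and inserting one copy before each $*$, all copies being independent.

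As $N\to\infty$, these random waits converge in probability to $r$ and $0$, respectively. Since $R_\tau$ is uniformly continuous, $\sup_t|\ell_\tau(t,\tilde w_m)-\ell_\tau(t,w_m)|\to0$ in probability. Also, $\E\sup_te^{2\beta\ell_\tau(t,\tilde w_m)}\le C(1-2\beta/N)^{-n_m}$, which is bounded because $n_m=O(N)$. Therefore $e^{\beta t}z_{m,1}(t)\to e^{\beta\ell_\tau(t,w_m)}$ uniformly in $t$. By~\eqref{gap}, for large $N$,
\begin{equation}\label{hub}
\sup_t h\bigl((e^{\beta t}z_{m,1}(t))_m\bigr)<1-\beta/N .
\end{equation}
This is the supersolution inequality for $z_0$. The same construction with $\sigma$ and $\alpha$ gives a function $z'$ with $h((e^{\alpha t}z'_{m,1}(t))_m)>1$, so $z'$ is a subsolution under $\sigma$. Fix $N$ for which both statements hold.

\emph{Smoothing.} If $h$ is not linear, regard it as a function of the full state $x\in\R^n$ and replace it by
\[
h_\varepsilon(x)=\int h\bigl(x+\varepsilon\|x\|_2\,\zeta\bigr)\psi(\zeta)\,d\zeta,
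\]
where $\psi$ is a smooth probability density supported in $[0,1]^n$. This function is continuous, homogeneous and order-preserving. A change of variables shows that it is smooth for $x\neq0$. On $\R^n_+$ we have $h\le h_\varepsilon\le h+C\varepsilon\|x\|$. As $e^{\beta t}z(t)$ is bounded and~\eqref{hub} is strict, $z$ and $z'$ remain a supersolution and a subsolution for small $\varepsilon$.

\emph{Stability.} Lags are nonnegative, so~\eqref{gap} gives $h(1,\dots,1)<1$. Thus $v_0=1$, $v_{m,j}=1+\varepsilon(n_m+1-j)$ satisfies $f(v)+g(v)<0$ for small $\varepsilon$, and the system is in $\mathcal H$. Comparison gives $x_\tau\le Cz$ and $x_\sigma\ge z'/C$ on $[0,\infty)$ for some $C$. The lemma follows.
\end{IEEEproof}

\emph{Upper bound in Theorem~\ref{th:ratio}.} Suppose that $K=K(\sigma,\tau)$ is finite and is attained at $(t_0,u_0)$. Let $Q$ be the smallest invariant set containing this pair. For a large integer $k$, put $a=-kP_\sigma$, $T=(t_0-a)/K$ and $b=u_0-T$. If $T^\sigma_w(t_0)\le a$, then $\ell_\sigma(t_0,w)\ge KT$, so $\ell_\tau(u_0,w)\ge T$ and $T^\tau_w(u_0)\le b$. Lemma~\ref{lem:comp} and~\eqref{unif} give, for $0\le r\le P_\sigma$ and $0<\beta<\eta(\tau)$,
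\[
\|x_\sigma(t_0+kP_\sigma-r)\|=\|x_\sigma(t_0-r;a)\|\le\|x_\tau(u_0-r;b)\|\le C'e^{-\beta kP_\sigma/K},
\]
with $C'$ independent of $k$ and $r$. Hence $\eta(\sigma)\ge\eta(\tau)/K$.

\emph{Lower bound.} A linear system with $g=0$ has ratio one. Now let $1\le\kappa<K(\sigma,\tau)$. For every $(t,u)$ there are a word $w$ and a number $\theta$ with $\ell_\sigma(t,w)>\theta>\kappa\ell_\tau(u,w)$, and these inequalities persist near $(t,u)$. By compactness, we can cover $\R/P_\sigma\Z$ by finitely many closed arcs $I_i$, and $\R/P_\tau\Z$ by finitely many closed arcs $I'_j$, and choose $w_{ij}$ and $\theta_{ij}$ so that
\begin{equation}\label{cover}
\ell_\sigma(t,w_{ij})>\theta_{ij}>\kappa\,\ell_\tau(u,w_{ij})\qquad\text{for all }t\in I_i,\ u\in I'_j .
\end{equation}
Take
\begin{equation}\label{maxmin}
h(y)=\max_i\min_j e^{-\theta_{ij}}y_{ij},\qquad\alpha=1,\qquad\beta=\kappa .
\end{equation}
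The left inequality in~\eqref{gap} follows by choosing $i$ with $t\in I_i$. The right one follows by choosing, for each $i$, an index $j$ with $u\in I'_j$. Lemma~\ref{lem:real} gives a system with $\eta(\tau)/\eta(\sigma)\ge\kappa$, which completes the proof.

\subsection{Proof of Theorem~\ref{th:order}}\label{app:2}

Put $D_s(t)=\sigma(t)-\tau(t+s)$, $D^-(s)=\inf_tD_s(t)$ and $D^+(s)=\sup_tD_s(t)$. The functions $D^\pm$ are continuous and $P_\tau$-periodic. Each $D_s$ is almost periodic. Hence its values on any half-line are dense in $[D^-(s),D^+(s)]$, and its mean $\bar\sigma-\bar\tau$ is an endpoint of this interval only if $D_s$ is constant.

\begin{lemma}\label{lem:off}
Fix $t_0,u_0$, and let $S$ be the closure of the set of offsets $T^\tau_w(u_0)-T^\sigma_w(t_0)$, where $w$ ranges over all words, including the empty one. Then
\begin{equation}\label{inv}
s\in S\quad\Longrightarrow\quad[s+D^-(s),\,s+D^+(s)]\subset S .
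\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose that a word leads to the pair $(t,t+s)$. A wait leads from there to $(t',t'+s)$ for any $t'<t$, and a subsequent $*$ produces the offset $s+D_s(t')$. This proves~\eqref{inv} for such $s$. The general case follows from the continuity of $D^\pm$.
\end{IEEEproof}

$(a)\Rightarrow(b)$: By Theorem~\ref{th:ratio}, there are $t_0,u_0$ with $\ell_\sigma(t_0,w)\le\ell_\tau(u_0,w)$ for all $w$. After shifting $\tau$ we may assume $u_0=t_0$. Then $0\in S\subset(-\infty,0]$. Let $c=\bar\tau-\bar\sigma$, so that $D^-\le-c\le D^+$. By~\eqref{inv}, $D^+(0)\le0$, and hence $c\ge0$. If $c=0$, then $D_0\equiv0$ and (C2) holds.

Let $c>0$. Define $s_0=0$ and $s_{k+1}=s_k+D^+(s_k)$. The numbers $\lambda_k=s_k+kc$ start at zero and satisfy $\lambda_{k+1}-\lambda_k=D^+(s_k)+c\ge0$. We claim that
\begin{equation}\label{int}
[-kc,s_k]\subset S\qquad\text{for all }k\ge0 .
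\end{equation}
Indeed,~\eqref{inv} gives $S-c\subset S$. If~\eqref{int} holds for $k$, then $S$ therefore contains $[-(k+1)c,s_k-c]$. By~\eqref{inv} at $s_k$, it also contains $[s_k-c,s_{k+1}]$.

\emph{Case 1) The lengths $\lambda_k$ are bounded.} Then $s_{k+1}-s_k=D^+(s_k)\to-c$. If $s$ is a limit point of $(s_k)$ modulo $P_\tau$, it follows that $D^+(s)=D^+(s-c)=-c$. So $D_s$ and $D_{s-c}$ are both identically $-c$, that is,
\[
\tau(t+s)=\sigma(t)+c=\tau(t+s-c)\qquad\text{for all }t.
\]
This gives (C2).

\emph{Case 2) The lengths $\lambda_k$ are unbounded.} Consecutive intervals in~\eqref{int} eventually overlap, so $S$ has a connected component of the form $(-\infty,s]$. Fix $t$. By~\eqref{inv}, the continuous map $s'\mapsto s'+D_{s'}(t)$ sends this component into $S$. The image is connected and unbounded below, so it lies in $(-\infty,s]$. For $s'=s-r$ with $r\ge0$, this says that $\sigma(t)\le\tau(t+s-r)+r$. This is (C1).

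$(b)\Rightarrow(c)$: Shift $\tau$ so that $s=0$. Under (C1), $R_\tau(u)\le R_\sigma(t)$ whenever $u\le t$, so $Q=\{(t,u):u\le t\}$ is invariant. Under (C2), $R_\tau(t-kc)=R_\sigma(t)-(k+1)c$, so $Q=\{(t,t-kc):t\in\R,\ k=0,1,\dots\}$ is invariant. Both sets contain the diagonal, and Lemma~\ref{lem:comp} applies with $a=b=0$.

$(c)\Rightarrow(a)$: This follows from the shift invariance of $\eta$.

\subsection{Proof of Theorem~\ref{th:lin}}\label{app:3}

By Theorem~\ref{th:ratio} and the case $g=0$, it suffices to fix $1\le\kappa<K(\sigma,\tau)$ and find a linear system with $\eta(\tau)\ge\kappa\eta(\sigma)$. A linear $h$ cannot select a word according to the phase, as~\eqref{maxmin} does. We therefore construct a single word that works for most initial phases.

Call $\ell_\sigma(t,w)-\kappa\ell_\tau(u,w)$ the \emph{gain} of $w$ at $(t,u)$. Call $\sigma$ \emph{critical} if $R_\sigma'$ has a zero, and likewise for $\tau$. If $\sigma$ is not critical, then every $T^\sigma_w$ is increasing and commutes with translation by $P_\sigma$, so
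\begin{equation}\label{noncrit}
|\ell_\sigma(t,w)-\ell_\sigma(t',w)|\le P_\sigma\qquad\text{for all }t,t',w .
\end{equation}
The same applies to $\tau$.

\emph{Step 1: Blocks.} We show that there are $\rho,\Lambda>0$ such that each pair $(t,u)$ has a word $w$, its \emph{block}, with the following properties. The gain of $w$ at $(t,u)$ is at least $1$. Both lags of $w$ are at most $\Lambda$ at all times. If $\sigma$ is critical, then $|T^\sigma_w(t')-T^\sigma_w(t)|\le\rho$ whenever $|t'-t|\le\rho$, and likewise for $\tau$ at $u$.

By~\eqref{cover} and compactness, there is $\delta>0$ such that at every pair some $w_{ij}$ has gain at least $\delta$. Let $C_0=\kappa(P_\sigma+P_\tau+2\max\tau)$. Concatenate $\lceil(C_0+1)/\delta\rceil$ such words, each chosen at the pair reached so far. Then append the letters $r,*,r',*$, where $r\in(0,P_\sigma]$ and $r'\in(0,P_\tau]$. This suffix lowers the gain by at most $C_0$.

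If $\sigma$ is critical, choose $r$ so that the first $*$ of the suffix acts at a zero of $R'_\sigma$. The chain rule then gives $(T^\sigma_w)'(t)=0$. If $\tau$ is critical, choose $r'$ in the same way for the second $*$. All blocks have a bounded number of letters and bounded waits, which gives $\Lambda$. For the same reason, the derivatives of their maps form a uniformly equicontinuous family, which gives $\rho$.

\emph{Step 2: Gathering the phases.} Let $\varepsilon=1/(2(1+\kappa)\Lambda)$. We find a word $w^0$ and a pair $(t_0,u_0)$ with the following property. If $\sigma$ is critical, then $T^\sigma_{w^0}$ sends all but a fraction $\varepsilon$ of the circle $\R/P_\sigma\Z$ to within $\rho$ of $t_0$. The same holds for $\tau$ and $u_0$.

Words act continuously, by push-forward, on pairs of probability measures on the two circles. Let $\mathcal M$ be the weak closure of the orbit of the pair of uniform measures. It is compact and invariant. Let $\operatorname{at}(\mu)$ be the largest mass that $\mu$ gives to a point. This quantity is upper semicontinuous and does not decrease under push-forward. Choose $(\mu,\nu)\in\mathcal M$ maximizing $\operatorname{at}(\mu)+\operatorname{at}(\nu)$. We show that $\mu$ is a point mass if $\sigma$ is critical. The same argument applies to $\nu$, and approximating $(\mu,\nu)$ from within the orbit then gives $w^0$.

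Suppose that $\sigma$ is critical and $\mu$ is not a point mass. Choose $p$ with $\mu(\{p\})=\operatorname{at}(\mu)$, and $q\ne p$ in the support of $\mu$. Let $R'_\sigma(t_*)=0$. For a suitable $r$, the word $(*,r)$ fixes $t_*$ on the circle, with derivative zero. Its iterates therefore attract an open arc $U\ni t_*$ to $t_*$.

Some word sends both $p$ and $q$ into $U$. To see this, take representatives with $0<q-p<P_\sigma$, and apply Lemma~\ref{lem:off} to $(p,q)$ with both delays equal to $\sigma$. Since $\sigma$ is nonconstant with least period $P_\sigma$, the function $\sigma-\sigma(\cdot+s)$ is nonzero with mean zero for $0<s<P_\sigma$. Thus $D^-(s)<0<D^+(s)$, and by~\eqref{inv} the least element of $S\cap[0,q-p]$ must be $0$. So $p$ and $q$ can be brought arbitrarily close together, and a final wait moves both into $U$.

This word also sends an open neighborhood $V\not\ni p$ of $q$ into $U$. Follow it by $k$ copies of $(*,r)$, and let $k\to\infty$ along a subsequence. We obtain $(\mu',\nu')\in\mathcal M$ with $\mu'(\{t_*\})\ge\operatorname{at}(\mu)+\mu(V)$ and $\operatorname{at}(\nu')\ge\operatorname{at}(\nu)$. As $\mu(V)>0$, this contradicts maximality.

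\emph{Step 3: A word with large mean gain.} Let $w^1$ be the block of $(t_0,u_0)$, let $w^2$ be the block of the pair to which $w^1$ leads, and so on. The word $w^1\cdots w^k$ has gain at least $k$ at $(t_0,u_0)$. For a critical delay, Step~1 shows that its lag from a gathered phase differs by at most $2\rho$ from its lag at $t_0$ or $u_0$. From any other phase the difference is at most $k\Lambda$. For a noncritical delay we use~\eqref{noncrit}.

Let $W=w^0w^1\cdots w^k$, and let $\bar\ell_\sigma(W)$ and $\bar\ell_\tau(W)$ be its lags averaged over the initial phase. Then
\[
\bar\ell_\sigma(W)-\kappa\bar\ell_\tau(W)\ge k-\varepsilon(1+\kappa)k\Lambda-C=k/2-C,
\]
with $C$ independent of $k$. Fix $k$ such that $k/2-C>\kappa(P_\sigma+P_\tau)$.

\emph{Step 4: The linear system.} Let $w_1,\dots,w_J$, with $J=M^2$, be the words obtained by prefixing $W$ with the waits $(iP_\sigma+jP_\tau)/M$, $1\le i,j\le M$. Riemann sums of a continuous periodic function converge to its mean uniformly in the base point. We apply this to the sum over $i$ for $\sigma$, and to the sum over $j$ for $\tau$. For large $M$, Step~3 then gives a number $\theta$ with
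\[
\min_t\frac1J\sum_m\ell_\sigma(t,w_m)>\theta>\kappa\max_u\frac1J\sum_m\ell_\tau(u,w_m).
\]
Take $h(y)=e^{-\alpha\theta}J^{-1}\sum_my_m$ and $\beta=\kappa\alpha$. Expansion to first order in $\alpha$ shows that~\eqref{gap} holds for small $\alpha>0$. Lemma~\ref{lem:real} supplies the required linear system.

\emph{Failure for piecewise linear delays.} Let $\sigma\equiv1$. Let $\tau$ be the $1$-periodic piecewise linear function with values $1,\frac13,\frac53,1$ at $0,\frac13,\frac23,1$. By Corollary~\ref{cor}(iii), $\sigma\not\preceq\tau$, so $K(\sigma,\tau)>1$. We show that nevertheless $\eta(\sigma)\ge\eta(\tau)$ for every system in $\mathcal L$, say $f(x)=Ax$ and $g(x)=Bx$.

The map $R_\tau$ sends each third of $[0,1]$ affinely onto $[-1,0]$. Hence it preserves Lebesgue measure modulo one, and $\bar\tau=1$. For $0<\beta<\eta(\tau)$, the function $p(t)=\sum_{k\in\Z}e^{\beta(t+k)}x_\tau(t+k)$ is positive, Lipschitz and $1$-periodic. By linearity, $e^{-\beta t}p(t)$ is a supersolution:
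\[
\dot p(t)-\beta p(t)\ge Ap(t)+e^{\beta\tau(t)}Bp(R_\tau(t)).
\]
Divide row $i$ by $p_i(t)$ and integrate over $[0,1]$. With $q_i=\exp\int_0^1\ln p_i$, Jensen's inequality gives $-\beta q\ge Aq+e^{\beta}Bq$. So $e^{-\beta t}q$ is a supersolution under $\sigma$, and $\eta(\sigma)\ge\beta$.

\subsection{Proof of Theorem~\ref{th:dt}}\label{app:4}

Lemma~\ref{lem:comp} holds for~\eqref{dsys} by induction on $t$. If $u\le b$, then $x_d(t;a)\le v=x_{d'}(u;b)$. If $u>b$, then $t>a$, so both values are given by the recursion, and we apply the induction hypothesis to the images of $(t,u)$ under the two letters. The bound $\eta(d')\le K(d,d')\eta(d)$ now follows as in Appendix~\ref{app:1}, with $T$ rounded down.

The system $x(k+1)=x(k)/2$ shows that no constant below one is possible. Let $1\le\kappa<K(d,d')$. Every vertex $(i,j)$ of $\Gamma$ has a word with $\ell_d>\kappa\ell_{d'}$. There are finitely many vertices, so by concatenation we find $w_{ij}$ and $\theta_{ij}$ with
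\[
1+\ell_d(i,w_{ij})>\theta_{ij}>\kappa\bigl(1+\ell_{d'}(j,w_{ij})\bigr).
\]
Take $h$ from~\eqref{maxmin}, and build chains as in Lemma~\ref{lem:real} with one stage per letter. Thus $x_0(k+1)=h((x_{m,1}(k))_m)$, and $x_{m,l}(k+1)$ equals $x_{m,l+1}(k)$ or $x_{m,l+1}(k-d(k))$, according to the $l$th letter of $w_m$. The vector $v$ from that lemma verifies Assumption~\ref{asd}.

Feeding the chains with $z_0(k)=e^{-k}$ gives $z_{m,1}(k)=e^{-k+\ell_d(k,w_m)}$, and hence a subsolution under $d$. In the same way, $z_0(k)=e^{-\kappa k}$ gives a supersolution under $d'$. So $\eta(d)\le1$ and $\eta(d')\ge\kappa$, which proves the first assertion.

Let $\kappa^*$ be the minimum in the statement. A sequence of $P_dP_{d'}$ letters $1$ is a closed walk at every vertex, so $\kappa^*\ge1$. From any vertex we can reach a closed component and repeat its best cycle. Hence $K(d,d')\ge\kappa^*$. Conversely, consider a minimizing component. If each of its vertices had a word with $\ell_d>\kappa^*\ell_{d'}$, concatenating these words would produce a closed walk in the component with ratio above $\kappa^*$, which is impossible. Hence $K(d,d')\le\kappa^*$. Finally, $\Gamma$ has $2P_dP_{d'}$ edges, and maximum cycle ratios are computable in polynomial time~\cite{Megiddo}.

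\end{document}
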